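# Optimal generalization bounds for posterior sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A hypothesis drawn from the Bayesian posterior with 0–1 likelihood is a standard model of a network trained to zero error. We ask how close a bound computed from the training set can come to the learning curve of this algorithm, if it must hold with probability $1-\delta$ for every realizable data distribution. The answer is a Kraft-type inequality. Up to small corrections, every prior admits a bound whose expected value is at most a concave function $G$ of the expected error if and only if $\int dx/G(x)\le 2\delta$. We show that 1) leave-one-out marginal likelihoods give such bounds; 2) no other use of the training set does better, so that the best ratio between bound and learning curve that can be guaranteed with $m$ examples is $(1+O(\delta)+o(1))\ln m/(2\delta)$; and 3) the logarithm remains necessary for a fixed prior and asymptotically exact power-law learning curves. In particular, a power law alone does not make any bound optimal up to a constant for all data distributions at once.

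## 1 Introduction

Overparametrized networks fit their training data exactly and still generalize. One way to study this is to replace training by a draw from the prior, conditioned on fitting the data. The error of such a draw is bounded in terms of the marginal likelihood (McAllester, 1998). Valle-Pérez and Louis (2020) found that this bound follows measured learning curves across many architectures and datasets.

Two lines of work bear on how good such a bound can be. Firstly, Valle-Pérez and Louis proposed comparing valid bounds by their expected values. They argued that the marginal-likelihood bound is within a constant factor of the learning curve, and hence optimal up to a constant, when that curve is a power law. Their argument also assumes that the predictive probability of the correct label is bounded away from zero. Secondly, Gastpar et al. (2024a,b) showed that the error of certain interpolating algorithms cannot be estimated to small additive accuracy. That does not exclude tightness up to a constant factor.

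This leaves a natural question. *Does posterior sampling always have some valid bound that stays within a constant factor of its learning curve? If not, what is the best possible guarantee?*

We make the question precise in Section 2 and review earlier results in Section 3. In Section 4 we derive a family of bounds from leave-one-out marginal likelihoods. They need no assumption on the prior, and they are indexed by the solutions of a Kraft-type inequality.

Our main results, in Section 5, are converses that apply to all bounds. The inequality turns out to be necessary, with the same leading constant. We also construct a prior and a family of distributions with power-law learning curves on which no valid bound stays within a constant factor of the curve. Section 6 evaluates the new bounds and Section 7 discusses the source of the logarithm. The longer proofs are in Appendix A.

## 2 Desiderata for optimal generalization bounds

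### 2.1 Notation for posterior sampling

Let $P$ be a prior on a space $\mathcal H$ of binary classifiers, with $(h,x)\mapsto h(x)$ measurable. The *marginal likelihood* $P(S)$ of a training set $S$ is the prior mass of the hypotheses consistent with $S$. We call a data distribution $\mathcal D$ *realizable* if $P(S)>0$ almost surely, for i.i.d. samples of every size. All the distributions in our lower bounds are also labelled by a member of $\mathcal H$.

The algorithm draws $h$ from the posterior $Q_S$, which is $P$ conditioned on consistency with $S$. Its error and its *learning curve* are

$$\epsilon(h)=\mathbf P_{(x,y)\sim\mathcal D}[h(x)\ne y],\qquad \bar\epsilon_{\mathcal D}(n)=\mathbf E_{S\sim\mathcal D^n}\mathbf E_{h\sim Q_S}[\epsilon(h)].$$

We write $S_{-i}$ for $S$ without its $i$th example. For $|S|=m$, the leave-one-out error is

$$\hat L(S)=\frac1m\sum_{i=1}^m\left(1-\frac{P(S)}{P(S_{-i})}\right),\qquad\text{so that}\qquad \mathbf E[\hat L(S)]=\bar\epsilon_{\mathcal D}(m-1).$$

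### 2.2 Valid bounds and their profiles

**Definition 2.1.** A *bound* is a nonnegative function $B$ of $S$, $h$ and independent randomness. It may depend on $P$, $m$ and $\delta$. It is *valid at $(m,\delta)$* if $\mathbf P[\epsilon(h)>B]\le\delta$ for every realizable $\mathcal D$, where $S\sim\mathcal D^m$ and $h\sim Q_S$.

A bound stated with separate failure probabilities $\delta$ for $S$ and $\gamma$ for $h$ is valid at $(m,\delta+\gamma)$. Our converses therefore cover that format too.

**Definition 2.2.** A *profile* is a concave nondecreasing function $G:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$. A bound *has profile $G$* if

$$\mathbf E_{\mathcal D}[B]\le G\big(\bar\epsilon_{\mathcal D}(m-1)\big)\quad\text{for every realizable }\mathcal D .$$

The profile is *attainable at $(m,\delta)$* if every prior on every hypothesis space admits a valid bound with this profile.

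Concavity is natural here. Valle-Pérez and Louis (2020, Definition 6.2) average the bound over a prior $\Pi$ on data distributions. The largest such average, among all $\Pi$ with average error at most $x$, is always concave and nondecreasing in $x$. Proposition 5.4 explains why the curve is evaluated at $m-1$.

We would like a bound to have three properties.

- **D.1 valid:** It should hold for every prior and every realizable distribution.
- **D.2 tight:** Its expected value should be close to the learning curve for every prior and every realizable distribution.
- **D.3 unimprovable:** No other construction should guarantee a substantially smaller profile.

## 3 Comparing existing results against the desiderata

We write ✓ when a desideratum is met, ✗ when it fails, and ● when it is met in part.

### 3.1 Marginal-likelihood and Occam bounds

The following is the realizable case of a known single-draw PAC-Bayes inequality (Blanchard and Fleuret, 2007; Rivasplata et al., 2020; see also Maurer, 2025).

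**Lemma 3.1.** Let $w>0$ satisfy $\int w\,dP=1$. With probability at least $1-\delta$,

$$\epsilon(h)\le-\ln(1-\epsilon(h))\le\frac1m\ln\frac1{\delta\,w(h)P(S)} .$$

*Proof.* By Fubini's theorem, $\mathbf E[w(h)P(S)(1-\epsilon(h))^{-m}]\le\int w\,dP=1$. Apply Markov's inequality. ∎

The choice $w=1$ gives the marginal-likelihood bound. One can also use the posterior of the first $m-k$ examples as the prior for the last $k$. This gives a bound based on a conditional marginal likelihood (compare Fong and Holmes, 2020; Dziugaite et al., 2021; Lotfi et al., 2022).

- **D.1** ✓ These bounds are valid for each fixed $k$.
- **D.2, D.3** ✗ Take one hypothesis with error $1/m$, and a correct one with tiny prior mass. The learning curve is at most $1/m$. With probability of order $k/m$, the first hypothesis is eliminated during the last $k$ examples, and the bound is vacuous. The bound is also always at least of order $1/k$. For every $k$, its expectation is therefore at least of order $m^{-1/2}$.

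### 3.2 Compression and leave-one-out bounds

Campi and Garatti (2023) give very sharp bounds in terms of the size of a subsample that determines the output. Under a non-degeneracy assumption, this size equals the number of examples whose individual removal changes the output (Campi and Garatti, 2018). Other guarantees for the leave-one-out error use stability or VC dimension (Kearns and Ron, 1999).

- **D.1** ● The compression bounds are general, but the leave-one-out guarantees need extra assumptions.
- **D.2, D.3** ✗ A constant fraction of the sample may be needed to eliminate the bad hypotheses, even when the whole sample does so with overwhelming probability. The compression size is then of order $m$ while the error is negligible.

### 3.3 Lower bounds

The closest converse is due to Gastpar et al. (2024b). For algorithms that interpolate within a class of about $2^m$ nearly orthogonal functions, they show that every estimate of the error is off by about $1/4$ with constant probability. We borrow their idea of confusing the target with a hypothesis that fits by chance. Their construction has a single error scale, and ours needs many at once.

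Foong et al. (2021) find the limits of a particular PAC-Bayes proof technique. Learned-Miller and Bissias (2025) show that no confidence bound for a mean dominates all others. Li and Long (2026) show that a code-length penalty is unavoidable when each of several candidates is certified from its own losses. Their code ranges over candidates, whereas our inequality ranges over values of the error and covers arbitrary functions of the sample. Our results are also analogous to the failure of adaptation for nonparametric confidence intervals (Low, 1997).

## 4 Leave-one-out marginal-likelihood bounds

Posterior sampling can be carried out by rejection. Let $g_1,g_2,\dots$ be independent draws from $P$, and let $\tau(S)$ be the index of the first one consistent with $S$. Then $g_{\tau(S)}\sim Q_S$. Using the same sequence for all subsamples, define

$$K(S)=\#\{i:\tau(S_{-i})<\tau(S)\}.$$

The $i$th event has probability $1-P(S)/P(S_{-i})$ given $S$, so $\mathbf E[K\mid S]=m\hat L(S)$. Given $S$, the count $K$ depends only on the rejected draws and is independent of the accepted one. A bound can therefore generate $K$ from its own randomness.

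**Lemma 4.1.** For every prior, every realizable $\mathcal D$ and every nonincreasing $\varphi\ge0$,

$$\mathbf E\big[\epsilon(h)\,\varphi(K)\big]\le\frac1{m+1}\sum_{k=0}^m\varphi(k).$$

The proof is in Appendix A.1. It adds a ranking step to the classical leave-one-out symmetrization (Vapnik and Chervonenkis, 1974; Gärtner and Welzl, 2001).

**Theorem 4.2 (leave-one-out marginal-likelihood bounds).** Let $U$ be uniform on $[0,1]$ and independent of everything else.

(a) Let $H_{m+1}=\sum_{k=1}^{m+1}1/k$ and

$$B_{\rm loo}(S)=\frac{H_{m+1}}{\delta}\cdot\frac{m\hat L(S)+1}{m+1}.$$

For every prior, both $B_{\rm loo}$ and $UB_{\rm loo}$ are valid at $(m,\delta)$.

(b) If a profile $G$ satisfies

$$\int_0^1\frac{\mathbb 1[G(x)<1]}{2G(x)}\,dx\le\delta,\tag{1}$$

then the profile $x\mapsto G(x+1/m)$ is attainable at $(m,\delta)$.

*Proof.* For any $c>0$ we have $\mathbf P[\epsilon(h)>Uc\mid h]\le\epsilon(h)/c$. This is the randomized Markov inequality (Bell and Cover, 1980; Ramdas and Manole, 2023).

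(a) Apply Lemma 4.1 with $\varphi(k)=1/(k+1)$. Since $h$ and $K$ are independent given $S$, Jensen's inequality gives

$$\mathbf E\left[\frac{\epsilon(h)}{m\hat L+1}\right]\le\mathbf E\left[\frac{\epsilon(h)}{K+1}\right]\le\frac{H_{m+1}}{m+1}.$$

Thus $\mathbf E[\epsilon(h)/B_{\rm loo}]\le\delta$, which proves both claims.

(b) Put $G_k=G\big(\frac{k+1}{m+1}\big)$. Let $B=1$ if $G_K\ge1$, and $B=2UG_K$ otherwise. The failure probability is at most $\mathbf E[\epsilon(h)\varphi(K)]$ with $\varphi(k)=\mathbb 1[G_k<1]/(2G_k)$. Lemma 4.1 bounds this by a lower Riemann sum for the integral in (1). Finally, concavity gives $\mathbf E[B]\le\mathbf E[G_K]\le G(\bar\epsilon_{\mathcal D}(m-1)+1/m)$. ∎

Condition (1) resembles Kraft's inequality for code lengths: the profile can be lowered at one error level only by raising it at another. For $x_0>0$ and $0<\beta<1$, two solutions are

$$G(x)=\frac{\ln(1+1/x_0)}{2\delta}\,(x+x_0)\qquad\text{and}\qquad G(x)=\frac{x^{1-\beta}}{2\beta\delta}.$$

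The proof of Lemma 4.1 uses only that the output is the first consistent hypothesis in an order chosen independently of the data. Theorem 4.2 therefore also holds for minimum-norm and minimum-description-length interpolation, provided the minima exist and ties are broken by a fixed order. In that case $K/m$ is the ordinary leave-one-out error.

## 5 Optimality among all data-dependent bounds

### 5.1 The Kraft inequality is necessary

The bounds of Section 4 use a single statistic. A general bound could inspect the predictions of every hypothesis on every example. In the worst case this does not help.

**Theorem 5.1 (converse).** Let $m\ge2$ and $0<\delta<1/2$. If $G$ is attainable at $(m,\delta)$, then

$$\int_0^1\left(\frac{1-2\delta}{2G(x)}-1\right)_+dx\le\delta.\tag{2}$$

This holds even if attainability is required only for finite input spaces and finite hypothesis spaces.

The proof is in Appendix A.2. Where $G$ is small, the integrands in (1) and (2) agree to leading order, apart from the factor $1-2\delta$.

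**Corollary 5.2.** Let $m\ge2$.

(a) If $\delta\le1/4$ and $G$ is attainable by any method, then Theorem 4.2 attains $6G(x+1/m)$.

(b) Let $C(m,\delta)$ be the infimum of all $C$ for which $C\cdot(x+1/m)$ is attainable. For fixed $\delta<1/2$ and $m\to\infty$,

$$(1-2\delta-o(1))\frac{\ln m}{2\delta}\le C(m,\delta)\le\frac{H_{m+1}}{2\delta}.$$

*Proof.* (a) Where $6G<1$, the integrand in (2) is at least $\frac1{4G}-\frac1{6G}=\frac1{12G}$. Hence $6G$ satisfies (1).

(b) The bound $UB_{\rm loo}$ gives the upper estimate. For the lower one, restrict (2) to an interval $[0,a]$. This gives

$$C\ge\frac{(1-2\delta)\ln(1+ma)}{2(\delta+a)}.$$

Now take $a=\delta/\ln m$. ∎

### 5.2 Power-law learning curves

Theorem 5.1 uses a different prior for each $m$ and places no restriction on the shape of the learning curve. One might hope that a fixed prior and a regular curve would remove the logarithm. The next theorem rules this out.

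**Theorem 5.3.** Let $0<\alpha<1$, and let $\omega$ be any positive function with $\omega(m)=o(\ln m)$. There exist a prior, a constant $b>0$, sizes $m_1<m_2<\cdots$ and a family $\mathfrak D$ of realizable distributions with the following properties.

(i) Every $\mathcal D\in\mathfrak D$ satisfies $\bar\epsilon_{\mathcal D}(m)\sim b\,m^{-\alpha}$ as $m\to\infty$.

(ii) If $\delta\le1/5$ and each $B_m$ is valid at $(m,\delta)$, then some $\mathcal D\in\mathfrak D$ satisfies

$$\limsup_{r\to\infty}\frac{\mathbf E_{\mathcal D}[B_{m_r}]}{\omega(m_r)\,m_r^{-\alpha}}=\infty .$$

(iii) For each $\mathcal D\in\mathfrak D$ and each $\delta\in(0,1)$, there are bounds $B^{\mathcal D}_r$, valid at $(m_r,\delta)$ for all realizable distributions, with $\mathbf E_{\mathcal D}[B^{\mathcal D}_r]=O(m_r^{-\alpha})$.

The proof is in Appendix A.3. For every prior and every such power law, $B_{\rm loo}$ has expectation $O(m^{-\alpha}\ln m)$ at fixed $\delta$. Part (ii) shows that no factor of smaller order than $\ln m$ can be guaranteed.

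Valle-Pérez and Louis (2020, Section 6.1) suggested that the optimal bound depends on the assumed prior $\Pi$ over data distributions. Parts (ii) and (iii) prove a strong form of this. The dependence is by an unbounded factor, even among point masses $\Pi$ with the same asymptotic learning curve.

### 5.3 The shift by one example

Evaluating the learning curve at $m-1$ makes no asymptotic difference for a power law. In general it is essential.

**Proposition 5.4.** For all $m$, $\delta$ and $t>0$ there is a prior with the following property. For every bound valid at $(m,\delta)$, some realizable $\mathcal D$ has $\bar\epsilon_{\mathcal D}(m)\le t$ and $\mathbf E_{\mathcal D}[B]\ge1-\delta-t$.

The proof is in Appendix A.4.

## 6 Evaluating the leave-one-out bounds against the desiderata

- **D.1** ✓ Theorem 4.2 holds for all priors, including those of finite and infinitely wide networks.
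- **D.2** ● The expected value of $B_{\rm loo}$ is at most $H_{m+1}/\delta$ times $\bar\epsilon_{\mathcal D}(m-1)+1/m$. It has the correct exponent for every power law with $0<\alpha<1$. The prefactor is large, about 200 for $m=10^4$ and $\delta=0.05$.
- **D.3** ✓ By Corollary 5.2, every attainable profile is matched up to a factor of 6 and a shift of $1/m$. The best linear profile is matched up to a factor of $1+O(\delta)+o(1)$.

On benign data the marginal-likelihood bound can be much smaller than $B_{\rm loo}$. The minimum of the two, each taken at confidence $\delta/2$, is valid and keeps both advantages.

## 7 Discussion

We have characterized how tightly the error of posterior sampling can be certified from the training set, in the worst case over priors.

### 7.1 Why the logarithm appears

The following picture guides both converse proofs. Let the prior strongly favour earlier hypotheses in a list, and divide the list into $R$ levels whose errors double from one level to the next. Give each level enough members that one of them fits the data by chance with probability of order $\delta/R$.

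A correct hypothesis hidden in a level looks exactly like such a chance fit. A bound could trust one level, but it cannot trust most of them, because the failure probabilities add up. At a typical level it must therefore report that level's error $\lambda$.

When a correct hypothesis really is hidden there, the algorithm errs only if an earlier hypothesis fits by chance. Summing the geometric series gives an expected error of order $\lambda\delta/R$. The ratio is of order $R/\delta$, and there is room for about $\log_2 m$ levels between $1/m$ and $1$.

### 7.2 Future work

Our hard priors are artificial. We do not know whether the logarithm is necessary for networks with independent Gaussian weights. A constant-factor theorem for such networks would have to use a property of the prior or the data beyond the shape of the learning curve.

The input distribution must be unknown for the obstruction to arise. If it is known, one can validate a hypothesis trained on half of the data and add its distance to $h$ (Kääriäinen, 2005). This gives a constant factor for power laws, and it would be useful to know how many unlabelled examples are needed for the same effect.

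Finally, Theorem 5.3 concerns a sparse sequence of sample sizes, and it does not determine the dependence on $\delta$ under a power law.

## Appendix A. Proofs

The *ordered prior with ratio $\eta\in(0,1)$* on a finite list of hypotheses gives the $i$th one mass proportional to $\eta^i$. Under this prior, a posterior draw is the first consistent hypothesis with probability at least $1-\eta$. All the distributions constructed below give every input the label $0$.

### A.1 Proof of Lemma 4.1

Let $S^+=(z_1,\dots,z_{m+1})\sim\mathcal D^{m+1}$ and $t_i=\tau(S^+_{-i})$. Call $i$ *pivotal* if $g_{t_i}$ errs on $z_i$. In that case $g_{t_i}$ errs on no other member of $S^+$, so distinct pivotal indices have distinct values $t_i$. List the pivotal indices as $i_1,i_2,\dots$ in increasing order of $t_i$.

For $l<k$, the hypothesis $g_{t_{i_l}}$ precedes $g_{t_{i_k}}$ and is consistent with $S^+_{-i_k}$ once $z_{i_l}$ is removed. Hence $K(S^+_{-i_k})\ge k-1$. Since $\varphi$ is nonnegative and nonincreasing,

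$$\sum_{i=1}^{m+1}\mathbb 1[i\text{ is pivotal}]\;\varphi\big(K(S^+_{-i})\big)\le\sum_{k=0}^m\varphi(k).$$

Given $S^+_{-i}$ and the sequence $(g_t)$, the index $i$ is pivotal with probability $\epsilon(g_{t_i})$. Each of the $m+1$ terms on the left therefore has expectation $\mathbf E[\epsilon(h)\varphi(K)]$. ∎

### A.2 Proof of Theorem 5.1

We may assume $G(0)>0$, by proving the result for $G+t$ and letting $t\downarrow0$. Suppose that (2) fails. The integral in (2) is continuous in $\delta$ and its integrand is nonincreasing in $x$. Hence there are $\beta\in(\delta,1/2)$ and $a\in(0,1)$ with

$$2G(a)<1-2\beta,\qquad\int_0^a\left(\frac{1-2\beta}{2G(x)}-1\right)dx=\beta .$$

**Parameters.** For a large integer $N$, put $\eta=a/N$. For $1\le i\le N$, define

$$c_i=\frac{G(i\eta)}{1-2\beta}<\frac12,\qquad p_i=\eta\left(\frac1{c_i}-2\right),\qquad s_i=\frac{p_i}{1-\sum_{j<i}p_j}.$$

The sum $\sum_ip_i$ is twice a lower Riemann sum for the integral above. It is therefore at most $2\beta$, and it tends to $2\beta$ as $N\to\infty$. It follows that

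$$s_i\le\frac{p_i}{1-2\beta}=O(1/N)\ \text{ uniformly in }i,\qquad s_i\prod_{j<i}(1-s_j)=p_i .\tag{3}$$

**The learning problem.** The input space is $\{0,1\}^N$. The hypotheses are $h_i(x)=x_i$ for $i\le N$, followed by the zero function, with the ordered prior of ratio $\eta$. For $\theta\in[0,1]^N$, let $\mathcal D_\theta$ have independent coordinates $x_i\sim\text{Bernoulli}(\theta_i)$. It is realizable, and $\epsilon(h_i)=\theta_i$. Let $B$ be a valid bound with profile $G$.

Let $\pi_i$ be the probability measure with density

$$\frac{s_i}{2c_i}(1-t)^{-m}\quad\text{for }t\in[0,2c_i]$$

and with its remaining mass at $t=1$. The density has integral at most $s_i(1-2c_N)^{-m}$, and $c_N$ does not depend on $N$. So $\pi_i$ is well defined for large $N$.

Let $\mathbf P_0$ be the law of the experiment in which the $\theta_i\sim\pi_i$ are independent, $S\sim\mathcal D_\theta^m$ and $h\sim Q_S$. Let $\mathbf P_i$ be the same experiment with $\theta_i$ set to $0$. Since the coordinates are independent, the following three facts hold.

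1. Under $\mathbf P_0$, the events $F_i=\{h_i\text{ is consistent with }S\}$ are independent and have probabilities $s_i$. By (3), $\mathbf P_0[h=h_i]\ge(1-\eta)p_i$.
2. The law of $(S,h,B)$ under $\mathbf P_0[\,\cdot\mid F_i]$ equals its law under $\mathbf P_i$.
3. Under $\mathbf P_0$, on the event $F_i$, the conditional law of $\theta_i$ given $(S,h,B)$ is uniform on $[0,2c_i]$.

The uniform law in fact 3 is the equilibrium strategy in the game of Bell and Cover (1980). It is what makes the constant sharp.

**The bound is small under $\mathbf P_i$.** Under $\mathbf P_i$ the hypothesis $h_i$ is always consistent and has error zero. With $m-1\ge1$ examples, we obtain

$$\begin{aligned}\mathbf E_i\big[\bar\epsilon_{\mathcal D_\theta}(m-1)\big]&\le\eta+\sum_{j<i}\mathbf E\big[\theta_j(1-\theta_j)^{m-1}\big]\prod_{l<j}\big(1-\mathbf E[(1-\theta_l)^{m-1}]\big)\\&\le\eta+\sum_{j<i}\frac{s_jc_j}{1-2c_j}\prod_{l<j}(1-s_l)\\&=\eta+\sum_{j<i}\frac{p_jc_j}{1-2c_j}=i\eta .\end{aligned}$$

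Since $G$ is concave and nondecreasing, $\mathbf E_i[B]\le G(i\eta)=(1-2\beta)c_i$. By fact 2 and (3),

$$\mathbf E_0\big[B\,\mathbb 1[h=h_i]\big]\le s_i\,\mathbf E_i[B]\le p_ic_i .$$

**The bound fails too often under $\mathbf P_0$.** Facts 3 and 1 now give

$$\mathbf P_0[\epsilon(h)>B]\ge\sum_{i=1}^N\mathbf E_0\left[\mathbb 1[h=h_i]\left(1-\frac B{2c_i}\right)\right]\ge\left(\frac12-\eta\right)\sum_{i=1}^Np_i .$$

The right side tends to $\beta>\delta$. But $\mathbf P_0$ is a mixture over realizable distributions, so the left side is at most $\delta$. This is a contradiction for large $N$. ∎

### A.3 Proof of Theorem 5.3

We first build a finite component that is hard to certify at one sample size and has small error at all sizes. We then combine infinitely many such components with one that supplies the power law.

#### A.3.1 One component

Fix $\kappa\in(0,1)$, and let $m$ be large in terms of $\alpha$ and $\kappa$. Put

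$$R=\left\lfloor\tfrac\alpha3\log_2m\right\rfloor,\qquad\rho=2^{-R},$$

and, for $1\le s\le R$,

$$\lambda_s=\frac{2^s\kappa m^{-\alpha}}\rho,\qquad N_s=\left\lfloor\frac mR(1-\lambda_s)^{-(m-1)}\right\rfloor .$$

For large $m$ we have $1/m\le\lambda_s\le1/2$ and $R+6\le\kappa m^{1-\alpha}$.

Let $I_1,\dots,I_R$ be disjoint sets with $|I_s|=N_s+1$. An input consists of a *flag* bit and a bit $x_i$ for each $i\in\bigcup_sI_s$. The class $\mathcal H$ lists, in order:

- the function that returns the flag;
- the coordinate functions $x_i$, first those of $I_1$, then those of $I_2$, and so on;
- the zero function.

We use the ordered prior with a ratio $\eta\le1/m$ so small that $\eta^{1-\alpha}|\mathcal H|^\alpha\le\kappa$.

A parameter $\iota=(\iota_1,\dots,\iota_R)$ selects one *planted* coordinate $\iota_s\in I_s$ at each level. The other members of $I_s$ are *decoys*. There are two kinds of input, each with independent bits.

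- An *ordinary* input has flag $0$, planted coordinates $0$, and $x_i\sim\text{Bernoulli}(\lambda_s)$ for each decoy in $I_s$.
- A *flagged* input has flag $1$, and each $x_i$ equals $0$ with probability $1/m$.

We use two distributions.

- Under $\mathcal D'_\iota$, an input is flagged with probability $1/m$ and ordinary otherwise.
- Under $\mathcal D_\iota$, an input is flagged with probability $\rho/m$ and ordinary otherwise. Each flagged input also receives an unobserved independent *type* $T$, with $\mathbf P[T=s]=2^{-s}$ for $s\ge1$. If $T\le R$, its bit $x_{\iota_T}$ is reset to $0$.

Under both distributions a decoy in $I_s$ has error at least $\lambda_s$. Under $\mathcal D_\iota$ its error is at most $\lambda_s+1/m$, and every hypothesis that is not a decoy has error at most $1/m$.

**Lemma A.1.** For every $\iota$ and every $n\ge1$,

$$\bar\epsilon_{\mathcal D_\iota}(n)\le\min\{15\kappa n^{-\alpha},\ |\mathcal H|/n\}.$$

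*Proof.* A hypothesis with error $t$ contributes at most $t(1-t)^n\le1/n$ to the learning curve. This proves the second bound. Draws other than the first consistent hypothesis contribute at most

$$\min\{\eta,|\mathcal H|/n\}\le\eta^{1-\alpha}(|\mathcal H|/n)^\alpha\le\kappa n^{-\alpha}.$$

It remains to show that the first consistent hypothesis $h^*$ has expected error at most $14\kappa n^{-\alpha}$.

*Case $n\le2m$.* Let $\Lambda=\lambda_s$ if $h^*$ is a decoy in $I_s$, and $\Lambda=0$ if it is not a decoy. Then $\epsilon(h^*)\le\Lambda+1/m$. Let $J$ be the number of flagged examples, so that $\mathbf P[J=1]\le2\rho$ and $\mathbf P[J\ge2]\le2\rho^2$.

If $J=0$, then $h^*$ is the flag function and $\Lambda=0$.

If $J=1$, then $\Lambda=\lambda_s$ requires both that $T\ge s$ and that the first consistent decoy lies in $I_s$. These two events are independent. The first has probability $2^{1-s}$, and the events of the second kind are disjoint as $s$ varies. Thus

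$$\mathbf E[\Lambda\mid J=1]\le\max_s2^{1-s}\lambda_s=2\kappa m^{-\alpha}/\rho .$$

If $J\ge2$, we use $\Lambda\le\lambda_R=\kappa m^{-\alpha}/\rho^2$. Altogether,

$$\mathbf E[\epsilon(h^*)]\le\frac1m+6\kappa m^{-\alpha}\le7\kappa m^{-\alpha}\le14\kappa n^{-\alpha}.$$

*Case $n>2m$.* The flag function and the planted coordinates contribute at most $(R+1)/n$. A decoy in $I_s$ can equal $h^*$ only if it is consistent and some example is flagged. This has probability at most $(n\rho/m^2)(1-\lambda_s)^{n-1}$. Using $1/m\le\lambda_s$, the decoys of $I_s$ contribute at most

$$2\lambda_sN_s\frac{n\rho}{m^2}(1-\lambda_s)^{n-1}\le\frac{2n\lambda_s}{mR}e^{-\lambda_sn/2}\le\frac2{Rn}(\lambda_sn)^2e^{-\lambda_sn/2}\le\frac5{Rn}.$$

Hence $\mathbf E[\epsilon(h^*)]\le(R+6)/n\le\kappa n^{-\alpha}$. ∎

Now let $\iota$ be uniformly random. For $1\le s\le R$, let $\mathbf P_s$ be the law of the experiment with $m$ examples from $\mathcal D_\iota$, conditioned on exactly one example being flagged and on its type being $s$.

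**Lemma A.2.** The following holds for all large $m$. If a bound $B$ fails with probability at most $1/5$ under every $\mathcal D'_\iota$ at sample size $m$, then

$$\frac1R\sum_{s=1}^R\mathbf P_s[B\ge\lambda_s]\ge\frac1{20}.$$

*Proof.* All $o(1)$ terms below are uniform in $B$ and $s$. Let $\mathbf P_0$ be the law of the experiment under $\mathcal D'_\iota$, with $\iota$ uniform, conditioned on exactly one example being flagged. The conditioning event has probability $(1-1/m)^{m-1}\ge1/e$, so

$$\mathbf P_0[\epsilon(h)>B]\le e/5.\tag{4}$$

Let $V_s\subseteq I_s$ be the set of coordinates that vanish on all $m-1$ ordinary examples. Let $Y_s$ be the number of these that also vanish on the flagged example. Under each of $\mathbf P_0,\dots,\mathbf P_R$, the variable $|V_s|-1$ is binomial with mean $m/R+O(1)$. By Chebyshev's inequality and a union bound, the event

$$\Omega=\{0.99\,m/R\le|V_s|\le1.01\,m/R\text{ for all }s\}$$

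has probability $1-o(1)$.

Given the ordinary examples, $\iota_s$ is uniform on $V_s$, by symmetry. Resetting bit $i$ of the flagged example multiplies its law by $m\,\mathbb 1[x_i=0]$. Averaging over $i\in V_s$ shows that the laws of $(S,h,B)$ satisfy

$$\frac{d\mathbf P_s}{d\mathbf P_0}=\frac{mY_s}{|V_s|}.\tag{5}$$

Define the disjoint events

$$A_s=\Omega\cap\{Y_1=\dots=Y_{s-1}=0,\ Y_s=1,\ h\in I_s\}.$$

Under $\mathbf P_0$ the flagged example carries no information about $\iota$. Given $(S,h,B)$ in $A_s$, the hypothesis $h$ is therefore a decoy with probability $1-1/|V_s|=1-o(1)$. In that case its error is at least $\lambda_s$. By (5) and (4),

$$\sum_s\mathbf P_s[A_s,\ B<\lambda_s]\le\frac R{0.99}\sum_s\mathbf P_0[A_s,\ B<\lambda_s]\le(1+o(1))\frac{eR}{4.95}\le0.56R .$$

Under $\mathbf P_s$, the event $A_s$ occurs whenever three things happen: $\Omega$ holds, the flagged example equals $1$ on $(V_1\cup\dots\cup V_s)\setminus\{\iota_s\}$, and the first consistent hypothesis is drawn. Therefore

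$$\sum_s\mathbf P_s[A_s]\ge(1-o(1))\sum_{s=1}^R(1-1/m)^{1.01sm/R}=(1-o(1))R\int_0^1e^{-1.01t}dt\ge0.62R .$$

Subtracting the two estimates proves the lemma. ∎

#### A.3.2 Combining the components

Component $0$ has inputs $k\in\mathbb N$, drawn with probabilities $q_k\propto k^{-1/(1-\alpha)}$. Its prior $P_0$ labels the integers by independent fair bits. Its learning curve is

$$\bar\epsilon_0(n)=\frac12\sum_kq_k(1-q_k)^n\sim b\,n^{-\alpha}$$

for some $b>0$. This is the standard missing-mass asymptotic (Karlin, 1967), obtained by comparing the sum with an integral in $t=k/n^{1-\alpha}$.

For $r\ge1$, let component $r$ be the construction of Appendix A.3.1 with $\kappa=2^{-r}$ and $m=m_r$. Write $\mathcal H_r$, $P_r$ and $R_r$ for its class, prior and number of levels. Choose the $m_r\ge4$ successively, so large that Lemmas A.1 and A.2 apply and

$$m_{r+1}\ge m_r^2,\qquad m_r\ge\prod_{1\le t<r}|\mathcal H_t|,\qquad2^{-r}R_r\ge r\,\omega(m_r).\tag{6}$$

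The last condition can be met because $\omega(m)=o(\ln m)$.

An input of the combined problem is a sequence $(x^{(r)})_{r\ge0}$ of component inputs. A hypothesis is a sequence $(h^{(r)})_{r\ge0}$, and it predicts $\max_rh^{(r)}(x^{(r)})$. The prior is $P=\bigotimes_rP_r$. The family $\mathfrak D$ consists of the products of $(q_k)$ with distributions $\mathcal D_{\iota^{(r)}}$, over all choices $\boldsymbol\iota=(\iota^{(r)})_{r\ge1}$.

When all labels are $0$, a hypothesis is consistent exactly when all its components are. Thus $P(S)=\prod_rP_r(S)$, and the posterior is the product of the component posteriors.

By the Borel–Cantelli lemma, a finite sample almost surely has flagged examples in only finitely many components. Every other component $r\ge1$ has $P_r(S)\ge1-1/m_r$, and all factors are positive. Hence $P(S)>0$, and the distributions in $\mathfrak D$ are realizable. The same holds if one factor $\mathcal D_{\iota^{(r)}}$ is replaced by $\mathcal D'_{\iota^{(r)}}$. For all these distributions,

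$$\sup_r\epsilon(h^{(r)})\le\epsilon(h)\le\sum_r\epsilon(h^{(r)}).\tag{7}$$

**Proof of (i).** Let $\bar\epsilon_r$ be the learning curve of component $r\ge1$. By Lemma A.1, $n^\alpha\bar\epsilon_r(n)$ is at most $15\cdot2^{-r}$ and tends to $0$ as $n\to\infty$. Dominated convergence gives $\sum_{r\ge1}\bar\epsilon_r(n)=o(n^{-\alpha})$. The claim follows from (7).

**Proof of (ii).** Let the $\iota^{(r)}$ be independent and uniform. From $B_{m_r}$ we obtain a randomized bound for component $r$ alone, by simulating the parameters, samples and posterior draws of all the other components. By (7), this bound fails with probability at most $1/5$ under every $\mathcal D'_{\iota^{(r)}}$.

With the parameters of component $r$ and sample size $m_r$, define

$$W_r(\boldsymbol\iota)=\frac1{R_r}\sum_{s=1}^{R_r}\mathbf P_{\boldsymbol\iota}\big[B_{m_r}\ge\lambda_s\ \big|\ \text{component }r\text{ has exactly one flagged example, of type }s\big].$$

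Then $0\le W_r\le1$, and $\mathbf E[W_r]\ge1/20$ by Lemma A.2. By the reverse Fatou lemma, some $\boldsymbol\iota$ satisfies $\limsup_rW_r(\boldsymbol\iota)\ge1/20$. Let $\mathcal D$ be the corresponding distribution.

Component $r$ has exactly one flagged example with probability $\rho(1-\rho/m_r)^{m_r-1}\ge\rho/2$. Also, $2^{-s}\lambda_s=2^{-r}m_r^{-\alpha}/\rho$ for every $s$. Consequently, by (6),

$$\mathbf E_{\mathcal D}[B_{m_r}]\ge\tfrac12\,2^{-r}R_r\,m_r^{-\alpha}\,W_r(\boldsymbol\iota)\ge\tfrac r2\,\omega(m_r)\,m_r^{-\alpha}\,W_r(\boldsymbol\iota),$$

which proves (ii).

**Proof of (iii).** Fix $\boldsymbol\iota$ and $r$, and write $m=m_r$ and $R=R_r$. For $1\le t<r$, let $P'_t$ be uniform on $\mathcal H_t$.

Let $P'_r$ give mass $1/(2R+2)$ to the flag function, to the zero function and to each planted coordinate. Let it also spread mass $1/(2R+2)$ uniformly over the decoys of each level. Since $\ln N_s\le\ln m+2m\lambda_s$ and $2R+2\le m$, under $\mathcal D$ we have

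$$\ln\frac1{P'_r(h^{(r)})}\le2m\,\epsilon(h^{(r)})+2\ln m .$$

Let $B^{\mathcal D}_r$ be the bound of Lemma 3.1, clipped to $[0,1]$, with

$$w(h)=\prod_{t=1}^r\frac{P'_t(h^{(t)})}{P_t(h^{(t)})}.$$

It is valid for every realizable distribution.

By (6), with probability at least $1-2/m$ under $\mathcal D$, no component $t>r$ has a flagged example. On this event $\prod_{t>r}P_t(S)\ge1/2$. We also have $P_t(h^{(t)})\le P_t(S)$, because $h^{(t)}$ is consistent. On the same event, therefore,

$$\ln\frac1{w(h)P(S)}\le\ln\frac2{P_0(S)}+2m\,\epsilon(h^{(r)})+3\ln m .$$

Here $\log_2(1/P_0(S))$ is the number of distinct inputs seen in component $0$. Its expectation is $2\sum_{n<m}\bar\epsilon_0(n)=O(m^{1-\alpha})$. Lemma A.1 gives $\mathbf E[\epsilon(h^{(r)})]\le15m^{-\alpha}$. Dividing by $m$, and adding $2/m$ for the exceptional event, we obtain $\mathbf E_{\mathcal D}[B^{\mathcal D}_r]=O(m^{-\alpha})$. The implied constant depends only on $\alpha$ and $\delta$. ∎

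### A.4 Proof of Proposition 5.4

We use polynomial secret sharing (Shamir, 1979). Let $q>m$ be a large prime, and take the input space $\mathbb F_q^2$. For each polynomial $p$ of degree less than $m$, let $h_p$ equal $0$ on the graph of $p$ and $1$ elsewhere. The prior gives relative weight $1$ to each $h_p$ and relative weight $1/q$ to the zero function. Let $\mathcal D_p$ be uniform on the graph of $p$, and let $\mathcal D_*$ be uniform on $\mathbb F_q^2$.

As $q\to\infty$, the first coordinates of the $m$ inputs are distinct with probability $1-o(1)$. On that event exactly one $h_p$ is consistent, and it is drawn with probability $q/(q+1)$. Hence $\bar\epsilon_{\mathcal D_p}(m)=o(1)$ for every $p$.

Under $\mathcal D_*$ every $h_p$ has error $1-1/q$. A valid bound must therefore be at least $1-1/q$ with probability at least $1-\delta-o(1)$.

Given distinct first coordinates, a sample from $\mathcal D_p$ with $p$ uniformly random has the same law as a sample from $\mathcal D_*$. The average of $\mathbf E_{\mathcal D_p}[B]$ over $p$ is thus at least $1-\delta-o(1)$, uniformly over valid bounds. Taking $q$ large completes the proof. ∎
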